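# Reputation Systems That Reach the Core

Claude

*Autonomous unpublished manuscript*

## Abstract

A reputation system should leave no group of users wishing that it had kept to itself. Known manipulation-resistant systems achieve this when the two parties to an interaction benefit equally in expectation. They say little about a community that lives on favors, where each interaction helps one party and costs the other.

We give a polynomial-time reputation system for arbitrary, unknown payoffs. It needs no real money and no symmetry or balance condition. Its outcome lies in the approximate *core*: no user loses more than about $\varepsilon$ per opportunity, and no group containing an $\alpha$ fraction of the users can give all of its members a gain of that size by seceding. This holds simultaneously for every group whose internal opportunities arrive at steady rates, while an adaptive adversary controls all other interactions.

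The system needs $(1/\alpha\varepsilon)^{O(1/\varepsilon)}$ opportunities per user, independent of the size of the community. We prove that this is optimal up to the constant in the exponent whenever $\alpha\le\varepsilon$, even for i.i.d. inputs and unlimited computation. When partners are matched roughly uniformly, polynomially many opportunities suffice.

**Keywords:** Online learning, reputation systems, manipulation-resistance, core, non-transferable utility

## 1. Introduction

Most cooperation is lopsided at the moment it happens. One person hosts and another travels; one uploads and another downloads. The helper hopes to be repaid later, by someone else. A system that organizes such a community must decide whom to trust, and also how much each user's interests should count. It must learn both from reports that may be lies.

Christiano (2016a) solved the first problem. His system guarantees every set of users a payoff close to a whitelist benchmark, after constantly many interactions per user and however the other users behave. But the benchmark credits both parties to an interaction with the *smaller* of their expected payoffs. Suppose that three groups can do favors for each other around a cycle, each favor costing $1/2$ and being worth $1$. Everyone gains from cooperating, yet the benchmark is negative. Christiano asked whether one could treat asymmetric interactions by learning welfare weights for the users, in a way that resists manipulation.

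We show that such weights can be learned, and we determine the cost of the resulting guarantee. When utility cannot be transferred, the classical way to say that every group does as well as it could alone is the *core*: no coalition can make all of its members better off by leaving. Our system reaches the approximate core. It ends with a single vector of weights under which every large, steady coalition has small weighted regret.

There are three difficulties. First, the requirement is not convex, so averaging stable outcomes over time need not give a stable outcome. We also cannot wait for the weights to converge, since outsiders can keep them moving. We use an accounting rule under which the *geometric mean* of the weights certifies stability, whatever path they take. Second, this rule must know which party expects to benefit, although most pairs never meet. We learn an answer that is correct on average over every rectangle of pairs. Third, manipulators can drive weights to extreme values. A small tax controls this, at a cost exponential in $1/\varepsilon$. Our lower bound shows that every algorithm pays such a cost.

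Section 2 gives the model and results. Sections 3 and 4 motivate and define the algorithm, and Section 5 describes the lower bound. Complete proofs are in Appendices A–C.

### 1.1. Related work

To our knowledge, no earlier system reaches the core for general unknown payoffs from constantly many interactions per user, even without an adversary.

**Manipulation-resistant learning:** The closest work is Christiano (2016a). We take from it the filtering model, the use of matrix prediction (Hazan et al., 2012; Christiano, 2014), and the idea of accounts kept on a logarithmic scale. Awerbuch and Kleinberg (2005) and Christiano (2016b, 2017) treat experts, bandits and collaborative filtering. There each decision affects one user, so no exchange rate between users is needed.

**Learning for overlapping groups:** Blum and Lykouris (2020) interpret subgroup regret as removing a group's reason to opt out. Their guarantees use a loss shared by all the groups involved in a round. Our way of balancing opposed learners is standard in this area, and goes back to Blackwell (1956) and Freund et al. (1997). Correctness on all rectangles is in the spirit of multicalibration (Hébert-Johnson et al., 2018).

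**The core:** Scarf (1967) proved that balanced games without transferable utility have a nonempty core. Georgiadis et al. (2015) and Song et al. (2025) study core-stable exchange of services and data with known utilities. Lehrer (2002) and Nax et al. (2013) give dynamics that reach the core when utility is transferable. Balcan et al. (2015) learn outcomes that a *random* coalition is unlikely to block; our coalitions are chosen with hindsight.

**Markets and scrip:** Equilibria of linear exchange markets are described by conditions that are convex in the logarithms of the prices (Nenakov and Primak, 1983; Jain, 2007). Our averaging argument is an online use of this idea. Proportional response converges in fixed exchange markets (Wu and Zhang, 2007; Brânzei et al., 2021), and Kash et al. (2015) analyze equilibria of scrip systems. These results do not involve learning which strangers are harmful.

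## 2. Our model

There is a set $\mathcal X$ of $N$ users and a known horizon $T=kN$, with $k$ an integer. In each round $t$:

1. An adversary who knows the entire past chooses a distribution $\mu^t$ over tuples $(x_0,x_1,p_0,p_1)$, where $x_0\ne x_1$ are users and $p_0,p_1\in[-1,1]$.
2. A tuple is drawn, and the algorithm is shown $(x_0,x_1)$.
3. The algorithm chooses $s\in\{0,1\}$.
4. If $s=1$, each $x_i$ receives $p_i$ and the algorithm sees both payoffs.

The adversary may use point masses, and the payoffs of dishonest users are simply whatever they report. Write $u(x)$ for the total payoff of $x$. Let $\nu(x)$ be $k$ plus the number of rounds in which $x$ is proposed. The average of $\nu$ is $3k$.

Call $H\subseteq\mathcal X$ *steady* in a run if all the $\mu^t$ restrict to the same measure on the event $\{x_0,x_1\in H\}$. This places no condition on interactions between $H$ and outsiders, or among outsiders. Subsets of steady sets are steady. We write $\mu=\mu^1$.

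An *$m$-class plan* for $H$ is a partition of $H$ into at most $m$ classes, together with acceptance probabilities $\pi(x_0,x_1)$ that depend only on the two classes and vanish outside $H\times H$. The whitelist, which accepts everything inside $H$, is a one-class plan. Seceding with plan $\pi$ would give $x$ the expected payoff
$$b_\pi(x)=T\,\mathbb E_\mu\Big[\pi(x_0,x_1)\sum_{i\in\{0,1\}}\mathbf 1[x_i=x]\,p_i\Big].$$

A run is **$(\varepsilon,\alpha,m)$-stable** if:

- **(a)** every user has $u(x)\ge-\varepsilon\nu(x)$;
- **(b)** for every steady $H$ with $|H|\ge\alpha N$ and every $m$-class plan $\pi$ for $H$, some $x\in H$ has $u(x)\ge b_\pi(x)-\varepsilon\nu(x)$.

Throughout, $\varepsilon,\alpha\in(0,1/2]$, and $C,c>0$ are absolute constants.

**Theorem 1** *If $k\ge m^C(1/\alpha\varepsilon)^{C/\varepsilon}$, an algorithm running in time $\mathrm{poly}(T)$ is $(\varepsilon,\alpha,m)$-stable with probability at least $1-\varepsilon$, against every adversary. On the same event it outputs weights $a_x\ge1$ such that, for all $H$ and $\pi$ as in (b),*
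$$\sum_{x\in H}a_x\,u(x)\ \ge\ \sum_{x\in H}a_x\big(b_\pi(x)-\varepsilon\nu(x)\big).$$

Convergence is faster when no pair is much more likely than average. For $K\ge1$, call $H$ *$K$-spread* if each unordered pair in $H$ has $\mu$-probability at most $K/N^2$. Under uniform matching every set is $4$-spread.

**Theorem 2** *If (b) is required only for $K$-spread sets, then $k\ge(mK/\alpha\varepsilon)^C$ suffices for a polynomial-time algorithm to be stable with probability at least $1-\varepsilon$.*

In particular, take $K=N^2$, $\alpha=1/N$ and $m=N$. On i.i.d. inputs, $\mathrm{poly}(N/\varepsilon)$ rounds then give stability against every coalition and every matrix of acceptance probabilities.

**Theorem 3** *Let $\varepsilon,\alpha\le c$ and $k\le(1/\alpha)^{c/\varepsilon}$. For arbitrarily large $N$ and every algorithm, there is an i.i.d. input on which the run is $(\varepsilon,\alpha,1)$-stable with probability at most $1/4$.*

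So for $\alpha\le\varepsilon\le c$ and fixed $m$, the number of opportunities needed per user is
$$k=(1/\alpha)^{\Theta(1/\varepsilon)}.$$
For $\alpha=\varepsilon$, the best attainable accuracy is $\Theta(\log\log k/\log k)$.

Some condition like steadiness is necessary. Suppose that interactions between Alice and Bob pay $(-\frac12,1)$ in the first half of the run, and either $(1,-\frac12)$ or $(0,0)$ in the second. Condition (a) for Alice permits only $O(\varepsilon T)$ interactions in the first half. Condition (a) for Bob then permits only $O(\varepsilon T)$ return favors. Yet if those favors are available, accepting everything gives each of them $T/4$.

Theorem 1 therefore does not subsume Christiano's theorem. For symmetric payoffs, his theorem allows arbitrary variation over time and has a better rate.

## 3. Sketch of the algorithm

### 3.1. A first attempt

Give each user an account, and let $\lambda_x$ be the amount of internal currency that $x$ trades for one unit of payoff. We let $\lambda_x$ grow exponentially with the net receipts of $x$, measured in units of payoff. Accepting interactions with $\lambda_{x_0}p_0+\lambda_{x_1}p_1>0$ maximizes weighted welfare at the current weights.

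This is not enough, because the weights move. Against an outside option $(1,1)$, neither $(1,0)$ nor $(0,1)$ is blocked, but their average is.

### 3.2. Giving the surplus to the seller

Suppose we know a party $x$, the *buyer*, whose payoff $v$ is nonnegative. The *seller* $y$ has payoff $w$. We charge the buyer the full value $\lambda_xv$. Counting this payment, the buyer gets zero and the seller gets
$$r=w+(\lambda_x/\lambda_y)\,v.$$
Only the seller now cares about the decision, so we can filter on behalf of all sets of sellers.

Let $a_x$ be the geometric mean of $\lambda_x$ over time, and write $\lambda_x=a_xe^{d_x}$. Then
$$a_yr=a_yw+a_xe^{d_x-d_y}v\ \ge\ (a_yw+a_xv)+a_xv\,(d_x-d_y).$$
The first term on the right is the weighted value of the interaction. Inside a steady coalition the second term averages to zero over time, since each $d_x$ does.

### 3.3. Finding the buyer and bounding the weights

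An initial phase labels each pair "the first user buys", "the second user buys" or "neither benefits". These claims will be nearly correct on average over every rectangle inside a steady set. That suffices, because the gap in the inequality above is $v$ times a nonnegative combination of rectangles.

We also keep $\lambda_x$ in $[1,\Lambda]$. Receipts at the ceiling are lost, and the loss can carry weight $\Lambda$. Conservation of currency bounds it by about $T/\Lambda$, which just fails to help. A tax of $\delta$ per opportunity improves the bound to $T/\Lambda^{1+\delta}$.

## 4. The algorithm

### 4.1. Auditors

Given pairs $(i^t,j^t)$ from a finite set $\mathcal I$ and numbers $z^t$, define
$$\operatorname{cut}(z)=\max_{A,B\subseteq\mathcal I}\sum_t\mathbf 1[i^t\in A,\ j^t\in B]\,z^t\ \ge0 .$$

**Lemma 4** *There is a deterministic polynomial-time* auditor *that maintains a matrix $W\in[0,1]^{\mathcal I\times\mathcal I}$ with the following property. If it is fed at most $\tau$ pairs with numbers $z^t\in[-1,1]$, and $W^t$ is its matrix before update $t$, then*
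$$\operatorname{cut}(z)\le\sum_tW^t(i^t,j^t)\,z^t+O\big(\sqrt{|\mathcal I|\tau}\big).$$

**Proof** We use online local learning (Christiano, 2014; 2016a, Theorem 12). With learning rate $\gamma$, it plays positive semidefinite matrices with entries in $[0,1]$, indexed by $\mathcal I\times\{0,1,2\}$. For any payoff matrices $E^t$, its regret against any fixed matrix of this kind is $O(\gamma\sum_t|E^t|_1^2+|\mathcal I|/\gamma)$, where $|\cdot|_1$ is the entrywise norm.

Let $E^t$ have the single entry $z^t$ at $((i^t,0),(j^t,1))$, and let $W$ be the corresponding block of the matrix played. Compare with $vv^\top$, where $v$ is the indicator of $(A\times\{0\})\cup(B\times\{1\})$, and take $\gamma=\sqrt{|\mathcal I|/\tau}$. Computing the entries to accuracy $1/\tau$ adds at most $1$. ∎

### 4.2. Definition

The parameters are a tax $\delta\le1/10$ and a ceiling $\Lambda\ge3$. Put
$$L=\log\Lambda,\qquad\eta=k^{-1/6},\qquad T_0=\lceil\eta T\rceil.$$
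We always assume $\eta\le\delta/\Lambda^4$. In particular, $L\le1/\eta$ and $1\le L/\eta\le\delta k$.

**Suspensions.** Divide each user's appearances into *epochs* of $k$ appearances. A new epoch opens as soon as the previous one ends. At most $3N$ epochs are ever opened, and we number them in order of opening.

If a user's payoff within an epoch falls to $-3\delta k$ or below, the user is *suspended* for the rest of that epoch. A round involving a suspended user is *blocked*: we output $s=0$ and skip the steps below.

**Phase 1 ($t\le T_0$).** Run four auditors $W_0^\pm,W_1^\pm$ on $\mathcal X$, with horizon $T_0$. For every pair of users, let $q^t=(q_0,q_1,q_\perp)$ be a probability vector satisfying
$$q_iW_i^-=q_\perp W_i^+\qquad(i=0,1)$$
at that pair. If some $W_i^-$ is zero, put all the mass on that $i$. Otherwise take $q\propto(W_0^+/W_0^-,\,W_1^+/W_1^-,\,1)$.

- Output $s=1$ with probability $\eta$.
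- Feed $-q_i\,sp_i$ to $W_i^-$ and $q_\perp sp_i$ to $W_i^+$, at the proposed pair.

At the end of the phase, set $Q=\frac1{T_0}\sum_{t\le T_0}q^t$.

**Phase 2 ($t>T_0$).** Each user has a balance $\theta_x\in[0,L]$, initially $0$. The user's *level* is $\ell_x=\eta\lfloor\theta_x/\eta\rfloor$, and $\lambda_x=e^{\ell_x}$.

The *identity* of $x_i$ in a round is the triple (current epoch number, current level, $i$). The set $\mathcal I$ of possible identities has size $O(N/\eta^2)$. Run two auditors $W^{\rm acc},W^{\rm rej}$ on $\mathcal I$, with horizon $T$.

- Draw a label $i\sim Q(x_0,x_1)$. If $i=\perp$, output $s=0$ and end the round.
- Otherwise the round is *active*. The buyer is $x=x_i$ and the seller is $y=x_{1-i}$. Write $v=p_i$, $w=p_{1-i}$ and $r=w+(\lambda_x/\lambda_y)v$.
- At the pair (buyer's identity, seller's identity), choose $q\in[0,1]$ with $(1-q)W^{\rm acc}=qW^{\rm rej}$.
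- Draw $\xi\sim\mathrm{Bernoulli}(\eta)$. If $\xi=1$, output $s=1$. Otherwise output $s=1$ with probability $q$.
- Feed $\xi(1-q)r/(2\Lambda)$ to $W^{\rm acc}$ and $-\xi qr/(2\Lambda)$ to $W^{\rm rej}$.
- The buyer's *receipt* is $-sv$, and the seller's is $s(\lambda_x/\lambda_y)v$. Add $\eta(\text{receipt}-\delta)$ to each of their balances, then clip to $[0,L]$.

Finally, output $a_x=\exp(\bar\ell_x)\in[1,\Lambda]$. Here $\bar\ell_x$ is the average, over *all* rounds of Phase 2, of the level $\ell_x^t$ at the start of the round.

## 5. Why exponentially many opportunities are needed

Consider a pyramid of users in which each floor is twice as large as the floor above. Each floor can do favors for the next, at a cost of half their value. The few users at the top can in turn be helped by the bottom floor. But half of the bottom floor is harmful to them, and they almost never meet the same person twice.

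A coalition that knows whom to trust can reward the top, and can share the gain so that each of $d$ floors gets about $1/d$ per opportunity. The algorithm cannot reward the top. Its only resource is the slack in (a), which adds up to $O(\varepsilon d)$ along the pyramid. So it fails when $d$ is a small multiple of $1/\varepsilon$ and $k\ll2^d$.

For the tight bound we chain about $\log(1/\alpha)$ pyramids, branching between them to dissipate the accumulated slack. The coalition follows one branch. Expanders let that branch reach the helpers of the top without revealing which branch it is.

## 6. Conclusion

A reputation system can learn whom to trust and how to weigh its users at the same time, in the presence of a malicious majority. The experience needed per user does not grow with the community. It is polynomial in the accuracy under uniform matching, and necessarily exponential in general. Appendix D lists some remaining questions.

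## Appendix A. Tests and concentration

A *test of mass $M$* is a function on pairs that is a nonnegative combination of rectangle indicators, with coefficients summing to at most $M$. Such a function $\varphi$ satisfies
$$\sum_t\varphi(i^t,j^t)z^t\le M\operatorname{cut}(z).$$
Masses add under sums and multiply under products.

**Lemma 5** *The following are tests.*

1. *$f(i)g(j)$, for $f\in[0,M]$ and $g\in[0,M']$, with mass $MM'$.*
2. *Any $[0,1]$-valued function that depends on $i$ only through a partition into $n$ parts, with mass $n$.*
3. *$(f(i)-g(j))^+$, for $f,g\in[0,M]$, with mass $M$.*
4. *$G(f(i)-g(j))$, for $f,g\in[-L,L]$ and $G(z)=e^z-1-z$, with mass $e^{2L}$.*

**Proof** For 1, integrate $\mathbf 1[f>z]\mathbf 1[g>z']$. For 2, apply 1 to each part. For 3, integrate $\mathbf 1[f>z]\mathbf 1[g\le z]$. For 4, direct integration gives
$$G(f-g)=\iint_{[-L,L]^2}e^{z-z'}\big(\mathbf 1[g\le z'\le z\le f]+\mathbf 1[f\le z<z'\le g]\big)\,dz\,dz'.$$
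For each $(z,z')$ the bracket is the indicator of one rectangle, and $\iint e^{z-z'}\le e^{2L}$. ∎

We also use a standard consequence of Azuma's inequality and a union bound.

**(M)** Given $O(4^n)$ martingales starting at zero, each with at most $\tau$ increments bounded by $B$, the expected maximum of their absolute final values is $O(B\sqrt{n\tau})$.

Our parameters satisfy $\sqrt{|\mathcal I|T}=O(\eta^2T)$ and $\sqrt{NT_0}\le\eta^2T_0$.

## Appendix B. Analyzing the algorithm

Let $\beta^t$ be the probability that round $t$ is blocked, given the past and $\mu^t$. Inside $\mathbb E_\mu$, only the tuple $(x_0,x_1,p_0,p_1)$ is random, and quantities produced by the run are held fixed.

### B.1. Learning lemmas

The first lemma says that buyers do not expect to lose, and that discarded pairs do not expect to gain. Let $\Delta\ge0$ be the largest value of
$$-\mathbb E_\mu[\mathbf 1_{A\times B}\,Q_i\,p_i]\qquad\text{or}\qquad\mathbb E_\mu[\mathbf 1_{A\times B}\,Q_\perp\,p_i]$$
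over $i\in\{0,1\}$ and sets $A,B$ contained in a common steady set.

**Lemma 6** $\mathbb E\Delta=O(\eta)$.

**Proof** Let $z_i^\pm$ be the numbers fed to $W_i^\pm$, taken to be zero in blocked rounds. The choice of $q^t$ gives $W_i^-z_i^-+W_i^+z_i^+=0$ in every round. By Lemma 4, $\operatorname{cut}(z_i^-)+\operatorname{cut}(z_i^+)=O(\sqrt{NT_0})$. Both terms are nonnegative, so each obeys this bound.

The conditional mean of $\mathbf 1_{A\times B}z_i^-$ in round $t$ is within $\eta\beta^t$ of $-\eta\,\mathbb E_{\mu^t}[\mathbf 1_{A\times B}\,q_i^tp_i]$, and similarly for $z_i^+$. Inside a steady set we may replace $\mu^t$ by $\mu$. Summing over $t$ and applying (M) to all $A,B\subseteq\mathcal X$,
$$\eta T_0\,\mathbb E\Delta\le O(\sqrt{NT_0})+\eta\,\mathbb E\sum_{t\le T_0}\beta^t.$$

Suspending an epoch in Phase 1 requires $3\delta k$ successes among at most $k$ independent coins of bias $\eta\le\delta$. By Chebyshev's inequality this has probability at most $\eta/(4\delta^2k)\le\eta^5$. So the expected number of blocked rounds in Phase 1 is at most $3Nk\eta^5\le3\eta^4T_0$. ∎

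The second lemma says that no rectangle of identities would do much better by always accepting or always rejecting. With sums taken over active rounds, let
$$F=\operatorname{cut}\big((1-s)r\big)+\operatorname{cut}(-sr).$$

**Lemma 7** $\mathbb EF=O(\Lambda\eta T)$.

**Proof** We have $|r|\le2\Lambda$, so the auditors' inputs lie in $[-1,1]$. Their payoffs cancel by the choice of $q$. Lemma 4 gives
$$\operatorname{cut}\big(\xi(1-q)r/\eta\big)+\operatorname{cut}(-\xi qr/\eta)=O\big(\Lambda\sqrt{|\mathcal I|T}/\eta\big)=O(\Lambda\eta T).$$
Condition on the past and on the current tuple and label. The differences $(1-s)r-\xi(1-q)r/\eta$ and $-sr+\xi qr/\eta$ are bounded by $O(\Lambda/\eta)$. Each has mean $-\eta(1-q)r$, of magnitude at most $2\Lambda\eta$. By (M), each has expected cut $O(\Lambda\eta T)$. The claim follows because cut is subadditive. ∎

### B.2. Bounding overflow and suspensions

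When a balance $\theta>L$ is clipped, call $(\theta-L)/\eta$ the *overflow*. Let $V(x)$ be the total overflow of $x$, and let $V=\sum_xV(x)$.

**Lemma 8** $\mathbb EV=O(T/\Lambda^{1+\delta})$.

**Proof** Let $h(\lambda)=\lambda^\delta-1/\lambda$. On $[1,\Lambda]$ it is increasing, with values in $[0,\Lambda]$. For $1\le\lambda\le\lambda'$, concavity of $\lambda^\delta$ gives
$$\lambda\big(h(\lambda')-h(\lambda)\big)\le\delta\lambda^\delta(\lambda'-\lambda)+1\le\delta(\lambda'^{1+\delta}-1)+1=\delta\lambda'h(\lambda')+1.\tag{1}$$

We use the potential $\sum_x\psi(\theta_x)$, where
$$\psi(\theta)=\int_0^\theta\big(e^{(1+\delta)z}-1\big)\,dz.$$
The function $\psi$ is convex and nonnegative on $\mathbb R$, with $\psi(0)=0$. Writing $h_x=h(\lambda_x)$, we have $\psi'(\ell_x)=\lambda_xh_x$.

Before clipping, a balance moves by $\eta g$, where $|g|\le2\Lambda$ and so $|\eta g|\le1$. Since $|\theta_x-\ell_x|\le\eta$ and $\psi''=O(\Lambda^2)$ on $(-\infty,L+1]$, this move raises $\psi$ by at most $\eta g\lambda_xh_x+O(\eta^2\Lambda^4)$. Clipping at $0$ does not raise $\psi$. Clipping at $L$ lowers it by at least $\eta(\Lambda^{1+\delta}-1)$ times the overflow. The potential starts at zero and ends nonnegative, so
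$$(\Lambda^{1+\delta}-1)V\le\sum_{\text{active}}\Big[sv\lambda_x(h_y-h_x)-\delta\lambda_xh_x-\delta\lambda_yh_y\Big]+O(\eta\Lambda^4T).$$

If $\lambda_x\le\lambda_y$, the bracket is at most $1$ by (1). Otherwise substitute $v\lambda_x=\lambda_y(r-w)$. By (1) again, the bracket is at most
$$s(w-r)\lambda_y(h_x-h_y)-\delta\lambda_xh_x\le1-sr\,\lambda_y(h_x-h_y).$$
By Lemma 5, $\lambda_y(h_x-h_y)^+$ is a test on identities of mass $\Lambda^2$. Therefore $(\Lambda^{1+\delta}-1)V\le O(T)+\Lambda^2F$. Lemma 7 and $\eta\Lambda^4\le1$ finish the proof. ∎

For an epoch $e$, let $u_e$ and $V_e$ be its owner's payoff and overflow during $e$. Let $P_e$ count its accepted Phase 1 rounds, so that $\sum_eP_e\le2T_0\le4\eta T$. Let $R_e$ be the sum of $sr$ over the rounds of $e$ in which its owner is the seller. Let $S$ be the number of suspended epochs.

**Lemma 9** *Every epoch satisfies $u_e\ge-4\delta k$ and*
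$$u_e\ge R_e-V_e-P_e-2\delta k.\tag{2}$$
*Moreover, $\mathbb ES=O\big(N/(\delta\Lambda^{1+\delta})\big)$.*

**Proof** The suspension rule gives $u_e\ge-3\delta k-1\ge-4\delta k$.

In an active round, payoff plus receipt is $0$ for the buyer and $sr$ for the seller. A balance rises by at most $L$ over an epoch. Hence the receipts in $e$ total at most $L/\eta+\delta k+V_e\le2\delta k+V_e$, which gives (2).

For a suspended epoch, (2) implies $\delta k\le V_e+P_e-R_e$. The pairs of identities whose seller belongs to a suspended epoch form a rectangle. Summing over these epochs gives $\delta kS\le V+4\eta T+F$. Now apply Lemmas 7 and 8. ∎

### B.3. The weights certify stability

For steady $H$, define
$$B(H)=\sum_{t>T_0}\mu\big[x_0,x_1\in H,\text{ and at least one is suspended at the start of round }t\big].$$
Steadiness gives $B(H)\le\sum_t\beta^t$.

**Lemma 10** *There is a random variable $\mathcal E\ge0$ with $\mathbb E\mathcal E=O(\Lambda^3\eta T)$ such that every steady $H$ and every $m$-class plan $\pi$ for $H$ satisfy*
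$$\sum_{x\in H}a_x\big(b_\pi(x)-u(x)-2\delta\nu(x)\big)\le m\mathcal E+\sum_{x\in H}a_xV(x)+4L\Lambda B(H).$$

**Proof** We pass from actual payoffs to the plan in five steps.

*From payoffs to surplus.* User $x$ has at most $\nu(x)/k$ nonempty epochs. Summing (2),
$$\sum_{x\in H}a_x\big(u(x)+2\delta\nu(x)+V(x)\big)\ge\sum_{\text{active}}\mathbf 1[y\in H]\,a_y\,sr-4\Lambda\eta T.$$

*From our decisions to the plan.* At the end of the run each opened epoch has a definite owner, so functions of users can be read as functions of identities. Both $\pi$ and $\mathbf 1[y\in H]-\pi$ take values in $[0,1]$. They depend on the buyer only through its position $i$ and its class, counting $\mathcal X\setminus H$ as one more class. So they are tests of mass $2(m+1)\le4m$. Since
$$\mathbf 1[y\in H]\,sr=\pi r-\pi(1-s)r-\big(\mathbf 1[y\in H]-\pi\big)(-sr),$$
we get
$$\sum_{\text{active}}\mathbf 1[y\in H]\,a_y\,sr\ge\sum_{\text{active}}\pi a_yr-4m\Lambda F.$$

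*From samples to expectations.* For each rectangle of identities, consider the sum of $v$ over the active rounds in that rectangle, and likewise the sum of $w$. From each round's contribution subtract its mean given the past and $\mu^t$. Let $M$ be the largest absolute final value of these martingales. By (M), $\mathbb EM=O(\eta T)$.

The coefficients of $v$ and $w$ in $\pi a_yr$ are tests of mass $4m\Lambda^2$. They depend on the whole run, but $M$ controls all rectangles at once. Put $d_x^t=\ell_x^t-\bar\ell_x$, and let $\chi^t$ indicate that neither user is suspended at the start of round $t$. Since $\pi$ is supported on a steady set,
$$\sum_{\text{active}}\pi a_yr\ge\sum_{t>T_0}\sum_{i\in\{0,1\}}\mathbb E_\mu\Big[\chi^tQ_i\,\pi\,\big(a_yw+a_xe^{d_x^t-d_y^t}v\big)\Big]-8m\Lambda^2M.$$
In the $i$th term, $(x,y,v,w)$ stands for $(x_i,x_{1-i},p_i,p_{1-i})$.

*Linearizing.* Fix $t$ and $i$. By Lemma 5, $\chi^t\pi\,a_x\,G(d_x^t-d_y^t)$ is a test on $H\times H$ of mass $m\Lambda^3$. Its expectation against $Q_iv$ is therefore at least $-m\Lambda^3\Delta$. So we may replace $e^{d_x^t-d_y^t}$ by $1+d_x^t-d_y^t$, losing at most $2m\Lambda^3\Delta T$ in total.

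The linearized expression in parentheses has magnitude at most $\Lambda(2+2L)\le4L\Lambda$. We may thus delete $\chi^t$, losing at most $4L\Lambda B(H)$.

*Averaging.* Now only the $d^t$ depend on $t$, and $\sum_{t>T_0}d_x^t=0$ for every $x$. The double sum has become
$$(T-T_0)\,\mathbb E_\mu\big[(1-Q_\perp)\,\pi\,(a_{x_0}p_0+a_{x_1}p_1)\big].$$
Each $\pi a_{x_i}$ is a test on $H\times H$ of mass $m\Lambda$, so deleting $Q_\perp$ loses at most $2m\Lambda\Delta T$. Replacing $T-T_0$ by $T$ loses at most $2\Lambda T_0$. What remains is $\sum_{x\in H}a_xb_\pi(x)$.

We can therefore take $\mathcal E$ to be a constant multiple of $\Lambda\eta T+\Lambda F+\Lambda^2M+\Lambda^3\Delta T$. Lemmas 6 and 7 bound its expectation. ∎

### B.4. Proofs of Theorems 1 and 2

In both proofs we set $\delta=\varepsilon/5$. Condition (a) then holds with certainty, by the first part of Lemma 9. Let $C_0$ be a large constant. After choosing $\Lambda$, we require
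$$\eta\le\frac{\alpha\delta^2}{C_0m\Lambda^4},\qquad\text{that is,}\qquad k\ge\Big(\frac{C_0m\Lambda^4}{\alpha\delta^2}\Big)^6.\tag{3}$$

**Proof of Theorem 1** Choose $\Lambda$ with $\Lambda^{\delta/2}=C_0/(\alpha\delta^4)$. Then (3) follows from the hypothesis on $k$ when $C$ is large.

For all $H$ and $\pi$, the right side of Lemma 10 is at most
$$Y=m\mathcal E+\Lambda V+4L\Lambda\sum_t\beta^t.$$
At most $kS$ rounds are blocked, so $\mathbb E\sum_t\beta^t\le k\,\mathbb ES$. Using Lemmas 8–10 and $L\le(2/\delta)\Lambda^{\delta/2}$,
$$\mathbb EY=O\big(m\Lambda^3\eta+\delta^{-2}\Lambda^{-\delta/2}\big)\,T\le\alpha\delta^2T.$$
With probability at least $1-\delta$ we have $Y\le\alpha\delta T$. When $|H|\ge\alpha N$, this is at most $\delta k|H|\le\delta\sum_{x\in H}a_x\nu(x)$. Lemma 10 now gives the weighted inequality, which implies (b). ∎

**Proof of Theorem 2** Choose $\Lambda=C_0K/(\alpha\delta^3)$, so that (3) again follows from the hypothesis. Let $D$ be the set of users who are ever suspended or have $V(x)>\delta k$. By Lemmas 8 and 9,
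$$\mathbb E|D|=O\big(N/(\delta\Lambda)\big)\le\alpha\delta^2N/K.$$
Also $m\,\mathbb E\mathcal E\le\alpha\delta^2T$. So with probability at least $1-3\delta$, both $|D|\le\alpha\delta N/K$ and $m\mathcal E\le\alpha\delta T/2$.

Given $H$ and $\pi$, let $H'=H\setminus D$ and let $\pi'$ be the restriction of $\pi$ to $H'$. Then $B(H')=0$ and $|H'|\ge\alpha N/2$. The right side of Lemma 10 for $H'$ is at most $2\delta\sum_{x\in H'}a_x\nu(x)$. Hence some $x\in H'$ has $u(x)\ge b_{\pi'}(x)-4\delta\nu(x)$. Finally, since $H$ is $K$-spread,
$$b_{\pi'}(x)\ge b_\pi(x)-TK|D|/N^2\ge b_\pi(x)-\delta k.\qquad∎$$

## Appendix C. Proof of the lower bound

We construct a random i.i.d. instance on which any algorithm is stable with probability at most $1/4$. Some fixed instance then has the same property.

Put $\tau=10^{-8}$, and let $C_1$ be the absolute constant in Lemma 12 below. Set
$$\ell=\Big\lfloor\frac{\log_2(1/\alpha)}{20}\Big\rfloor,\qquad d=\Big\lfloor\frac{\tau}{C_1\varepsilon}\Big\rfloor-1.$$
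When $c$ is small, the hypotheses of Theorem 3 imply that $\ell$ and $d$ are large and that $k\le2^{(d-8)\ell}$.

### C.1. A layered expander

For some constant $A$ and every large even $n$, there is a simple $A$-regular graph on $n$ vertices whose nontrivial eigenvalues have magnitude at most $A/16$ (Friedman, 2008).

Take layers $Z_0,\dots,Z_{3\ell}$ with $|Z_0|=16^\ell$ and $Z_{i+1}=Z_i\times[16]$. Put such a graph on each $Z_i$, and draw an edge $z\to(z',j)$ whenever $z$ and $z'$ are adjacent in it. In-degrees are $A$ and out-degrees are $16A$.

Let $S\subseteq Z_i$ and $S'\subseteq Z_{i+1}$ have densities $s$ and $s'$. Apply the eigenvalue bound to $\mathbf 1_S$ and to the average of $\mathbf 1_{S'}$ over $j$. It shows that at most a fraction $ss'+\sqrt{ss'}/16$ of the edges between these layers run from $S$ to $S'$. Consequently:

**(∗)** If every vertex of $S$ has at least half of its out-neighbors in $S'$, and $s'\le1/4$, then $s\le s'/16$.

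The next argument is in the style of Leighton and Maggs (1992).

**Lemma 11** *Consider consecutive layers in each of which at most a fraction $\zeta\le1/8$ of the vertices are faulty. One can designate non-faulty vertices as* good *so that:*

- *at least a fraction $1-2\zeta$ of each layer is good;*
- *each good vertex before the last layer has at least half of its out-neighbors good.*

*If the layers are $Z_\ell,\dots,Z_{3\ell}$, each good vertex of $Z_\ell$ reaches at least a quarter of $Z_{3\ell}$ along good paths.*

**Proof** Working backwards, call a vertex bad if it is faulty or if more than half of its out-neighbors are bad. By induction and (∗), the bad density is at most $\zeta+2\zeta/16\le2\zeta$. Call the other vertices good.

Let $s_i$ be the density in $Z_i$ of the set reached along good paths from a given good vertex of $Z_\ell$. Then $s_\ell=16^{-2\ell}$, and (∗) gives $s_{i+1}\ge\min(1/4,16s_i)$. ∎

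### C.2. The instance

Fix an arbitrarily large even $n_0\ge10$. For each $i\le\ell$ and $z\in Z_i$, create a *pyramid* with floors $0,\dots,d$, where floor $j$ has $n_02^{id+j}$ users. The *roots* are the $R=n_016^\ell$ users on floor $0$ of the pyramids in $Z_0$.

Let $n=n_02^{(\ell+1)d}$. For $z\in Z_\ell$, name the users on the last floor of pyramid $z$ as $(z,g)$, for $g\in[n]$. Add a user $(z,g)$ for each $g\in[n]$ and each $z$ in a later layer. The users with second coordinate $g$ form *network $g$*, a copy of $Z_\ell,\dots,Z_{3\ell}$. In total, $N\le2n16^{4\ell}$.

Each network has an independent uniform *secret* $(z_g,\sigma_g)\in Z_{3\ell}\times\{\pm1\}$. The possible interactions are:

| Giver → receiver | Weight per pair | Giver's payoff | Receiver's payoff |
|---|---|---|---|
| Floor $j$ → floor $j+1$ of one pyramid | $1/(\text{size of floor }j)$ | $-1/2$ | $1$ |
| Floor $d$ of $z$ → floor $0$ of $z'$, for $z\to z'$ | $3/(\text{their common size})$ | $-1/8$ | $1$ |
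| $(z,g)\to(z',g)$, for $z\to z'$ | $1$ | $-1/8$ | $1$ |
| $(z_g,g)$ → any root | $64/n$ | $0$ | $\sigma_g$ |

Call the last kind a *return* from $g$. Every round is drawn independently, with probability proportional to weight.

Each user has total weight between $1$ and an absolute constant. So a unit of weight is proposed $\kappa=\Theta(k)$ times in expectation, and $\kappa$ does not depend on the secrets. Define
$$e(x)=\varepsilon\nu(x)/\kappa,\qquad U(x)=u(x)/\kappa+e(x).$$
Condition (a) says that $U\ge0$. To violate (b), we need a large set whose whitelist $\pi$ has $b_\pi(x)/\kappa>U(x)$ for every member. Here $b_\pi(x)/\kappa$ is the sum of weight times payoff over the interactions of $x$ inside the set.

For $i\le\ell$, let *row $(i,j)$* be the union of floor $j$ over all pyramids in $Z_i$.

**Lemma 12** *For an absolute constant $C_1$ and all large $\ell$, the following hold together with probability at least $0.9$.*

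1. *The average of $e$ on every row is at most $C_1\varepsilon$.*
2. *All but a fraction $\tau$ of the networks are* quiet*, meaning that no return from the network is proposed and that the average of $e$ on each of its layers is at most $C_1\varepsilon$.*
3. *The roots receive at most $\tau\kappa R$ in total from returns.*

**Proof** Given the secrets, the number of appearances of users in a fixed set $Y$ has mean and variance $O(k|Y|)$. For suitable $C_1$, the average of $e$ on $Y$ therefore exceeds $C_1\varepsilon$ with probability $O(1/|Y|)$. The sizes of the rows grow geometrically from at least $16^\ell$, and so do the sizes of the layers of a network. Thus item 1 fails with probability $O(16^{-\ell})$.

A return from a given network is proposed with probability at most $64\kappa R/n=O(16^{-\ell})$. So each network fails to be quiet with probability $O(16^{-\ell})$, and Markov's inequality gives item 2.

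When the first return from $g$ is proposed, $\sigma_g$ is uniform given everything the algorithm has seen. The payoffs from first returns thus form a martingale of variance at most $64\kappa R$. The expected number of other returns is at most $(64\kappa R)^2/n$. The expected absolute total, divided by $\kappa R$, is therefore at most
$$8/\sqrt{\kappa R}+64^2\kappa R/n=O(4^{-\ell}).$$
Markov's inequality gives item 3. ∎

From now on, assume these three events and condition (a).

### C.3. Most users receive little

Fix $i\le\ell$. Let $f_j$ be the average payoff that users in row $(i,j)$ collect as receivers, divided by $\kappa$. Let $f'$ be the same quantity for the users who can receive from row $(i,d)$. Let $\bar U_j$ be the average of $U$ on row $(i,j)$.

Within pyramids the population doubles and favors cost $1/2$. After floor $d$ the population grows sixteenfold and favors cost $1/8$. Hence
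$$\bar U_j\le f_j-f_{j+1}+C_1\varepsilon\quad(j<d),\qquad\bar U_d\le f_d-2f'+C_1\varepsilon.$$
Summing gives $\sum_j\bar U_j+2f'\le f_0+\tau$, and every term on the left is nonnegative. For $i=0$ we have $f_0\le\tau$ by item 3. By induction, $f_0\le\tau$ for every $i\le\ell$. It follows that
$$\sum_j\bar U_j\le2\tau\qquad\text{and}\qquad f_d\le2\tau,\tag{4}$$
the second by summing only over $j<d$.

Define $f_i^g$ and $\bar U_i^g$ in the same way for layer $Z_i$ of network $g$, with $f_{3\ell+1}^g=0$. By (4), $f_\ell^g$ averages at most $2\tau$ over $g$. Call a network *calm* if it is quiet and $f_\ell^g\le\sqrt\tau$. All but a fraction $3\sqrt\tau$ of the networks are calm. In a calm network,
$$\bar U_i^g+2f_{i+1}^g\le f_i^g+C_1\varepsilon\le f_i^g+\sqrt\tau.$$
By induction, $f_i^g\le\sqrt\tau$ and $\bar U_i^g\le2\sqrt\tau$ in every layer.

In each calm network, call a user faulty if $U>1/100$, and apply Lemma 11 with $\zeta=200\sqrt\tau$. No user of any other network counts as good. At most a fraction $403\sqrt\tau$ of the users in $Z_\ell\times[n]$ then fail to be good.

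Call a *pyramid* faulty if either of the following holds:

- the averages of $U$ on its floors sum to more than $1/100$;
- it lies in $Z_\ell$, and fewer than half of the users on its last floor are good.

By (4), the faulty fraction in each layer is at most $200\tau+806\sqrt\tau<1/8$. Lemma 11 gives a path $z^0\to\dots\to z^\ell$ of non-faulty pyramids.

### C.4. The blocking coalition

Consider a pyramid on this path, and now let $\bar U_j$ denote the average on its own floor $j$. Set $\gamma_0=1/2$. Let $\gamma_{j+1}$ be the largest multiple of $1/(\text{size of floor }j+1)$ strictly below $\gamma_j-2\bar U_j$. These numbers decrease, and
$$\gamma_d\ge\tfrac12-\tfrac1{50}-\tfrac1{n_0}\ge\tfrac14.$$

Put into $H$ a fraction $\gamma_j$ of floor $j$, chosen among users with $U\le2\bar U_j$. At least half of the floor qualifies. On the last floor of $z^\ell$, choose among the good users instead. Every chosen user has $U\le1/50$.

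These choices depend only on the transcript of proposed tuples and decisions. The likelihood of the transcript does not involve the secret of any network from which no return was proposed. Given the transcript, those secrets are therefore still independent and uniform.

At least $n/4$ users $(z^\ell,g)$ have been chosen, all in calm networks. Call such a $g$ *successful* if $\sigma_g=1$ and a good path leads from $(z^\ell,g)$ to $(z_g,g)$. By Lemma 11, these events are independent and each has probability at least $1/8$. With probability at least $0.99$, there are at least $n/64$ successes. For each success, add one such path to $H$.

We now check $b_\pi(x)/\kappa$ for the whitelist $\pi$ of $H$:

- On a floor $0<j<d$, it equals $\gamma_{j-1}-\gamma_{j+1}>2\bar U_j\ge U(x)$.
- On floor $d$, it is at least $\frac14-\max\{\frac3{16},\frac18\}=\frac1{16}$.
- On floor $0$ of a pyramid other than the first, it is at least $\frac34-\frac12$.
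- For a root, it is at least $\frac{64}n\cdot\frac n{64}-\frac12$, since $H$ contains no giver of a negative return.
- For a user added with a path, it is at least $\frac78$.

In the last four cases the value exceeds $1/50\ge U(x)$. So every member has $b_\pi(x)>u(x)+\varepsilon\nu(x)$.

The set $H$ is steady because the input is i.i.d., and
$$|H|\ge n/4\ge16^{-5\ell}N\ge\alpha N.$$
Thus (b) fails. The run is stable with probability at most $0.1+0.01<1/4$, which proves Theorem 3. ∎

## Appendix D. Open questions

**Large coalitions:** For constant $\alpha$, Theorems 1 and 3 differ by a factor $\log(1/\varepsilon)$ in the exponent. We do not know which is tight.

**Uniform matching:** We have not optimized the polynomial in Theorem 2. Is accuracy $O(k^{-1/2})$ attainable for constant $\alpha$, $m$ and $K$?

**More than two parties:** Our accounting needs a single party to bear the cost of an interaction. It is unclear what can be learned efficiently when several users must sacrifice together.

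**Incentives:** Stability removes a group's reason to leave, but an individual may still gain by misreporting. A buyer who understates the value of a favor pays less for it. How much of the core survives when every report is strategic?
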